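# Exact Nash Equilibria in Two-Action Tree Games Are PPAD-Complete

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that computing an exact Nash equilibrium of a two-action graphical game on a tree is PPAD-complete, even when no player has more than three neighbors. The same holds for $\epsilon$-Nash equilibria when $\epsilon$ is given in binary. The hard games use general local payoff matrices, rather than sums of two-player games.

## 1 INTRODUCTION

Kearns, Littman and Singh (2001) proposed graphical games by analogy with Bayesian networks, and asked which graphs admit efficient equilibrium computation. Their central case was a tree of two-action players. At bounded degree, they gave an approximation algorithm polynomial in $1/\epsilon$, and an exact algorithm that takes exponential time. They also announced a polynomial-time algorithm for one exact equilibrium, which was later found to be incorrect. The complexity of the exact problem has been open since.

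We show that it is PPAD-complete, already at maximum degree three. Unless all of PPAD can be solved in polynomial time, the announced algorithm cannot be repaired, and the dependence on $1/\epsilon$ cannot be improved to a polynomial in $\log(1/\epsilon)$.

The difficulty is that very little information crosses an edge of the tree. The equilibria of a subtree are summarized by a subset of the plane, and there is no cycle around which to feed the output of a Brouwer function back to its input.

Our reduction therefore does not simulate a fixed point computation. We draw an exponentially large switching network in the plane, and let successive players rewrite it. The rewriting rules give the laws of a modular lattice. An END-OF-LINE instance supplies a false counting identity, all of whose errors are solutions of the instance. We use this identity twice: first to derive the distributive law, and then to turn a connected network into a disconnected one. An equilibrium follows one point through the whole process, and that point must meet an error.

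## 2 RELATED WORK

Elkind, Goldberg and Goldberg (2006) found the flaw in the exact algorithm of Littman, Kearns and Singh (2001). They solved the two-action problem in polynomial time at maximum degree two, and showed that algorithms of the same two-pass type need exponential time on trees. They also proved PPAD-hardness for graphs of constant pathwidth that contain cycles. Hardness for general bounded-degree graphs is due to Daskalakis, Goldberg and Papadimitriou (2009).

The closest result is that of Deligkas, Fearnley and Savani (2020), who prove PPAD-hardness for tree polymatrix games with twenty actions per player. There, one player simulates a whole level of a circuit for a Brouwer function. Hollender, Maystre and Risse (2026) study a different planar problem, finding a crossing of two succinctly parameterized curves, and prove it hard for the subclass UEOPL of PPAD.

We borrow several ideas. Rewriting two-terminal graphs to prove lattice inequalities follows Haiman (1985). Our addition of networks is a form of von Staudt's geometric addition. Storing two stacks in the coordinates of a point is due to Moore (1990), and undoing a computation to Bennett (1973). Taking several samples to survive a bad decoding is standard in PPAD reductions (Daskalakis et al. 2009).

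## 3 PRELIMINARIES

A *tree game* has a two-action player at each vertex of a tree. Each player has a rational payoff matrix, indexed by its own action and those of its neighbors. In an $\epsilon$-Nash equilibrium, no player can gain more than $\epsilon$ by deviating. A Nash equilibrium is the case $\epsilon=0$.

We rescale the mixed strategy of player $V$ to a *value* $x_V$ in a rational interval $J_V$ of our choice. The *incentive* $\Delta_V$ is the expected payoff of the high action minus that of the low action. Any rational polynomial in the neighbors' values that is affine in each of them can serve as $\Delta_V$. A profile is a Nash equilibrium exactly when, for all $V$,
$$\Delta_V>0\ \text{ implies }\ x_V=\max J_V,\qquad \Delta_V<0\ \text{ implies }\ x_V=\min J_V .$$
Scaling payoffs into $[-1,1]$ does not change the equilibria.

The PPAD-complete problem END-OF-LINE gives circuits $S,P$ on $\{0,1\}^n$ with $P(0)=0\ne S(0)$. A solution is an $i$ with $P(S(i))\ne i$, or an $i\neq0$ with $S(P(i))\ne i$. Writing $[\cdot]$ for an indicator, define
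$$E(i,j)=[i=j]-[j=S(i)],\qquad E'(i,j)=[i=j]-[i=P(j),\ j\ne0].$$
Every row of $E$ sums to 0. Column $j$ of $E'$ sums to $[j=0]$.

Call $(i,j)$ a *defect* if $E(i,j)\ne E'(i,j)$. A defect yields a solution. If $j=S(i)$, then $P(j)\ne i$, since otherwise $j=0$, $i=0$ and $S(0)=0$. If $j\ne S(i)$, then $j\neq0$ and $S(P(j))\ne j$.

Points of the plane are written $(a,b)$, and distances use the maximum norm.

## 4 ABSTRACT REDUCTION

We first give the reduction as a sequence of transformations of the plane. Section 5 builds the players that perform them.

**Pictures.** Let $Q=[0,1]^2$. Its *core* is $[\frac14,\frac34]^2$. Its *stubs* are $[0,\frac14]\times[\frac25,\frac35]$ and $[\frac34,1]\times[\frac25,\frac35]$, and their outer ends are its left and right *ports*. Let $\bot$ be the union of the stubs, and let $\top$ be $\bot$ together with the core. A *picture* is a closed set $X$ with $\bot\subseteq X\subseteq\top$. A *cell* of depth $d$ is one of the $4^d$ dyadic subsquares of $Q$, identified with $Q$ by translation and scaling.

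**Moves.** We use two kinds of *moves*, both fixing every point outside the core. The first is a piecewise linear (PL) homeomorphism of the plane with rational data. The second is a multivalued map, the *fold*. It uses the Z-shaped relation in which $z\in Z(a)$ means one of the following:

- $z=-1$ and $a\le2$; or $z=0$ and $|a|\le2$; or $z=1$ and $a\ge-2$;
- $z\in[-1,0]$ and $a=2$; or $z\in[0,1]$ and $a=-2$.

Take *fold coordinates*, in which the core is $[-20,20]^2$. Let $\rho$ be odd, equal to 0 on $[0,3]$ and to 4 on $[4,\infty)$. Let $\nu$ be even, equal to 1 on $[0,12]$ and to 0 on $[13,\infty)$. Interpolate both linearly, and let $\phi_t$ be the flow of $\dot b=\nu(b)$. The fold sends $(a,b)$ to all the points
$$(a,\ \phi_{4z-\rho(a)}(b)),\qquad z\in Z(a).$$
It fixes points with $|a|\ge4$. For $|b|\le8$, it simply adds $4z-\rho(a)$ to $b$.

A move *carries* $X$ to $X'$, with constant $C$, if $\operatorname{dist}(u',X')\le C\operatorname{dist}(u,X)$ whenever it sends $u$ to $u'$.

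**Derivations.** Fix an END-OF-LINE instance. A *derivation* is a sequence of pictures in which each step, from $D$ to $D'$, has one of two forms.

1. A *parallel move* specifies a move, a depth, and a circuit selecting cells of that depth. Outside the selected cells, $D$ and $D'$ agree. In each selected cell they are pictures, and the move carries the first to the second.
2. A *check* specifies a depth, and a circuit labeling some cells of that depth by pairs $(i,j)$. Every point of $D\setminus D'$ lies in a cell labeled by a defect.

An inclusion $D\subseteq D'$ is a check with no labels. The list of moves, depths and circuits is the *script* of the derivation.

A script can be *placed* in all the depth-$d$ cells selected by a circuit, and run there simultaneously. This adds $d$ to each depth and one copy of the selecting circuit to each step. It does not increase the number of steps.

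**Networks.** A *network* is a connected, loopless, directed plane multigraph with distinct source and sink, each marked at a corner of the outer face. Only the cyclic orders of edges and marks matter. Edges are labeled by variables or by $\top,\bot$. A label also denotes the single edge from source to sink, and $\bar x$ denotes the edge $x$ reversed. We write $\wedge$ for series composition and $\vee$ for parallel composition.

A *drawing* of a network thickens it inside the core, respecting the cyclic orders:

- Edges become disjoint *slots* in the interior of the core. A slot is the image of $Q$ under an orientation-preserving rational affine map.
- Vertices become disjoint rational polygonal disks. A slot meets these disks only in its left port, which lies on the disk of its tail, and its right port, which lies on the disk of its head.
- The disks meet the boundary of the core only where the source joins the left stub and the sink joins the right stub, along the full width of each.

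Assigning pictures to the variables, and copying them into the slots, makes the disks, slot contents and stubs into a picture. Every network has a drawing whose slots are cells of any sufficiently large common depth.

For fixed networks $A,B$, write $A\Rightarrow B$ if the following holds for every pair of drawings. There is a polynomial-time algorithm that, given $S,P$, outputs one script which derives the picture of $B$ from the picture of $A$ under *every* assignment. The moves must come from a fixed finite list, with a fixed constant $C$. Write $A\Leftrightarrow B$ if both directions hold.

**Lemma 1** *The relation $\Rightarrow$ is reflexive and transitive. It is preserved when networks are substituted for variables, and when both sides are substituted for one edge of a network. Moreover:*

1. *$\bot\Rightarrow x\Rightarrow\top$.*
2. *An edge with any label may be inserted in a face.*
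3. *An edge may be contracted, if it has no parallel edge and does not join source and sink.*
4. *$x\Rightarrow x\wedge x$ and $x\Leftrightarrow\bar x$.*
5. *$x\vee x\Rightarrow x$.*

**Proof:** Two drawings of one network divide the core into slots, disks and faces, all polygons, with the same incidences. Map slots to slots by their affine identifications, and fix the boundary of the core. Extend piecewise linearly over the remaining arcs, and then over the polygons. The result is a Lipschitz move that maps one picture onto the other under every assignment.

So it suffices to verify $A\Rightarrow B$ for one pair of drawings. Reflexivity and transitivity follow. Substitution for a variable is a special assignment. To rewrite within an edge, draw its slot as a cell and place the script there.

Parts 1–3 are inclusions. Deleting a slot from a drawing of the larger network gives a drawing of the smaller. Filling a slot merges it with its two disks into one disk.

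For part 4, use fold coordinates. Draw $x$ with slot $[-1,1]^2$ and with disks that follow the strip $|b|\le\frac15$, widening to the stubs only where $|a|\geq5$. The fold produces three copies of the slot, centered at heights $-4,0,4$. The source leads to the left port of the bottom copy. The right ports of the bottom and middle copies are joined at $a=2$, and the left ports of the middle and top copies at $a=-2$. The right port of the top copy leads to the sink.

After thickening the two vertical joins, this is a drawing of $x\wedge\bar x\wedge x$. Contraction gives $x\wedge x$ or $\bar x$. In particular, edge directions may now be ignored.

For part 5, insert a third parallel edge. Draw the slots as squares of side 2 centered at $(0,-4),(0,0),(0,4)$, each turned so that its left port is at the bottom. For the source, thicken the segments
$$\{0\}\times[1,3],\quad[-\tfrac52,0]\times\{2\},\quad\{-\tfrac52\}\times[-6,2],\quad[-5,0]\times\{-6\},\quad\{0\}\times[-6,-5]$$
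by $\frac15$, stopping at the ports. Connect this disk to the left stub within $a\le-5$. The sink is its reflection through the origin. Each slot now joins source and sink.

Draw the single edge $x$ using only the middle slot. Its source is
$$[-5,5]\times[-11,-\tfrac32]\ \cup\ [-\tfrac15,\tfrac15]\times[-\tfrac32,-1],$$
with the same connection to the stub, and its sink is again the reflection.

The fold translates each old slot onto the middle slot or into one of the two large rectangles. The thickened segments on $a=0$ move vertically by $0$ or $\pm4$, and land in the new disks. The segment at height 2 moves by $-4$ or by an amount in $[0,4]$. The segment at $a=-\frac52$ moves by $-4$, and the one at height $-6$ moves by at most 4. These also land in the new disks, and the sink is symmetric.

In both parts, then, the fold maps the old picture $X$ into the new one. It remains to check that it *carries* one to the other. Let $u$ be at distance $\eta$ from $u_0\in X$. Displacements are bounded, so we may assume $\eta<0.01$. If $u$ is farther than $\eta$ from the lines $a=\pm2$, the same values of $z$ are allowed at $u$ and $u_0$. Otherwise, since $X$ consists of horizontal strips near those lines, we can choose $u_0$ with the same first coordinate as $u$. For fixed $z$ the fold is Lipschitz, which gives the bound. $\square$

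**Lemma 2** *Networks modulo $\Leftrightarrow$, ordered by $\Rightarrow$, form a bounded modular lattice with meet $\wedge$ and join $\vee$.*

**Proof:** Contraction and $x\Rightarrow x\wedge x$ make $\wedge$ a greatest lower bound. Insertion and $x\vee x\Rightarrow x$ make $\vee$ a least upper bound.

We next derive a rule that we call *sliding*. Suppose edges $pq$ and $pr$, with $q\ne r$, have the same label and are consecutive around $p$, with no mark between them. Then $pq$ may be replaced by an edge $rq$ with that label, drawn alongside the path $r,p,q$. To do so, subdivide $pq$ at a new vertex $p'$ by part 4 of Lemma 1. Insert and contract an edge $p'r$, and merge the two resulting edges $pr$ by part 5. A second slide undoes the first.

In $x\wedge(y\vee(x\wedge z))$, slide the second $x$-edge along the first. The result is $(x\wedge y)\vee(x\wedge z)$, and this equivalence is the modular law. $\square$

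The next lemma is the only place where defects enter a derivation. Relations between tuples are meant componentwise.

**Lemma 3** *Let $e_{-1},e_0,e_1$ be fixed $k$-tuples of networks. Let $\alpha\oplus\beta$ be a fixed $k$-tuple of networks in two $k$-tuples of variables $\alpha,\beta$. All of these may contain further variables as parameters. Suppose that*
$$e_s\oplus e_t\Leftrightarrow e_{s+t}\quad\text{whenever } s,t,s+t\in\{-1,0,1\},\tag{1}$$
$$(\alpha\oplus\beta)\oplus(\gamma\oplus\delta)\Rightarrow(\alpha\oplus\gamma)\oplus(\beta\oplus\delta).\tag{2}$$
*Then $e_0\Rightarrow e_1$.*

**Proof:** Fix drawings of all components, those of $\oplus$ having cells of a common depth $d$ as slots. A binary tree with leaves labeled in $\{-1,0,1\}$ then defines $k$ pictures: use $e_s$ at a leaf labeled $s$, and $\oplus$ at each internal node.

The pictures of a node at level $t$ occupy cells of depth $td$, possibly many of them. By reading a cell's address in blocks of $d$ digits, we can decide in polynomial time whether it is such a cell, and for which node and component. So we can apply (1) or (2) at all nodes of one level by placing a constant number of scripts, provided the rule needed at a node is computable in polynomial time.

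Start with $e_0$. Expand it by (1), one level at a time, into the complete tree of height $2n$ whose leaf with address $ij$ has label $E(i,j)$. At each stage, a current leaf is labeled by the sum of the final labels below it. This sum is over whole rows or over part of one row. It therefore lies in $\{-1,0,1\}$, and one evaluation of $S$ determines it.

Applying (2) throughout level $t$ exchanges bits $t+1$ and $t+2$ of all leaf addresses. After $n^2$ such exchanges, $E(i,j)$ is at address $ji$.

Now replace $E$ by $E'$. This is one check, in which the cells of leaf $ji$ are labeled $(i,j)$.

Finally, collapse the tree by (1). Each sum is now over whole columns or over part of one column. It lies in $\{-1,0,1\}$, and one evaluation of $P$ determines it. The total is 1, so we finish at $e_1$, having placed $O(n^2)$ scripts. $\square$

**Lemma 4** *The lattice of networks is distributive.*

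**Proof:** Put
$$m_-=(x\wedge y)\vee(y\wedge z)\vee(z\wedge x),\qquad m_+=(x\vee y)\wedge(y\vee z)\wedge(z\vee x).$$
Let $x^*=(x\wedge m_+)\vee m_-$, and define $y^*,z^*$ likewise. We use two classical facts (see Birkhoff 1967). In a modular lattice, any two of $x^*,y^*,z^*$ have meet $m_-$ and join $m_+$. Also, a modular lattice that is not distributive contains the five-element diamond as a sublattice. If $x,y,z$ are the three incomparable elements of a diamond, then $x^*=x$ and $y^*=y$. It therefore suffices to prove $x^*\Rightarrow y^*$.

For odd $r$, define the *ladder* $\langle\alpha_1,\dots,\alpha_r\rangle$ as follows. Its vertices are $p_0,\dots,p_r$, with $p_i$ at $(i,1)$ for even $i$ and at $(i,0)$ for odd $i$. The source is $p_0$ and the sink is $p_r$. Edge $p_{i-1}p_i$ carries $\alpha_i$, and each edge $p_ip_{i+2}$ carries $z^*$. We treat $z^*$ as a single label while sliding, as Lemma 1 permits.

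Turning a ladder through half a turn reverses its list. So $x\Leftrightarrow\bar x$ gives
$$\langle\alpha_1,\dots,\alpha_r\rangle\Leftrightarrow\langle\alpha_r,\dots,\alpha_1\rangle.\tag{3}$$
The network $\langle\langle\alpha,\beta,\gamma\rangle,\delta,\zeta\rangle$ differs from $\langle\alpha,\beta,\gamma,\delta,\zeta\rangle$ only in having edge $p_0p_4$ in place of $p_2p_4$. A slide along $p_0p_2$ makes them equal. Together with (3), this gives
$$\langle\langle\alpha,\beta,\gamma\rangle,\delta,\zeta\rangle\Leftrightarrow\langle\alpha,\beta,\langle\gamma,\delta,\zeta\rangle\rangle.\tag{4}$$
Sliding $p_1p_0$ along $p_1p_2$ gives
$$\langle\alpha,\alpha,\gamma\rangle\Leftrightarrow(z^*\vee\alpha)\wedge(\gamma\vee(\alpha\wedge z^*)).\tag{5}$$
For $\alpha,\gamma\in\{x^*,y^*\}$, the right side is equivalent to $m_+\wedge(\gamma\vee m_-)$, and hence to $\gamma$.

Now set
$$e_0=x^*,\qquad e_1=y^*,\qquad e_{-1}=\langle e_0,e_1,e_0\rangle,\qquad \alpha\oplus\beta=\langle\alpha,e_0,\beta\rangle.$$
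By (3) and (4), $\oplus$ is commutative and associative, so (2) holds. For $s\in\{0,1\}$, (5) gives $e_0\oplus e_s\Leftrightarrow e_s$. Also,
$$e_s\oplus e_{-1}\Leftrightarrow\langle\langle e_s,e_0,e_0\rangle,e_1,e_0\rangle\Leftrightarrow\langle e_s,e_1,e_0\rangle\Leftrightarrow e_{s-1}.$$
Thus (1) holds, and Lemma 3 gives $x^*\Rightarrow y^*$. $\square$

We now apply Lemma 3 again, this time to compute a parity. Take $k=2$, $e_0=(\top,\bot)$, $e_{1}=e_{-1}=(\bot,\top)$, and
$$(\alpha_0,\alpha_1)\oplus(\beta_0,\beta_1)=\big((\alpha_0\wedge\beta_0)\vee(\alpha_1\wedge\beta_1),\ (\alpha_0\wedge\beta_1)\vee(\alpha_1\wedge\beta_0)\big).$$
Condition (1) holds in every bounded lattice. By Lemma 4, component $c$ of either side of (2) expands to the join of $\alpha_q\wedge\beta_r\wedge\gamma_s\wedge\delta_t$ over $q+r+s+t\equiv c\pmod 2$. So (2) holds as well. The first component of $e_0\Rightarrow e_1$ is the result we need.

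**Theorem 5** *$\top\Rightarrow\bot$. That is, from an END-OF-LINE instance one can compute in polynomial time the script of a derivation from a drawing of the edge $\top$ to a drawing of the edge $\bot$.*

## 5 TREE CONSTRUCTION

A *gadget* is a rooted tree of players, each with at most two neighbors farther from the root. The root's incentive also depends affinely on an *input* $w$. An *output* on input $w$ is the root's value in some equilibrium. A gadget *reads* a player when its root is joined to that player and takes that player's value as input. Inputs and outputs may be rescaled affinely. Every game built in this way has maximum degree three.

We use five basic constructions.

**Constants and thresholds.** One player with $\Delta=-1$ outputs a constant. One player with interval $[0,1]$ and $\Delta=w$ computes the threshold $H(w)$. This is 0 for $w<0$, is 1 for $w>0$, and is arbitrary in $[0,1]$ for $w=0$.

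**The relation $Z$.** Take a root $V$ and a neighbor $U$, both with interval $[-1,1]$. Let $\Delta_V=w+2x_U$ and $\Delta_U=x_V$. Considering the sign of $x_V$ shows that the outputs are exactly $Z(w)$.

**Inverses.** Let a gadget with output $r$ read a new root $V$, with $\Delta_V=w-r$. Then $r=w$, or $x_V=\min J_V$ and $r>w$, or $x_V=\max J_V$ and $r<w$. We call this the inverse over $J_V$.

**Links.** Take a root $V$ and a neighbor $U$, with
$$\Delta_U=y-x_V,\qquad\Delta_V=g(x_U)-w.$$
Here $y$ may depend on gadgets reading $U$, and the affine function $g$ on a gadget reading $V$. Suppose $y$ is interior to $J_V$ and $g(\min J_U)<w<g(\max J_U)$. Then in equilibrium
$$x_V=y,\qquad g(x_U)=w.\tag{6}$$
Indeed, $x_V<y$ would force $x_U$ to its maximum, and hence $x_V$ to its maximum, a contradiction. The case $x_V>y$ is symmetric. So $x_V=y$ is interior, and $\Delta_V=0$.

**Sums and products.** In a link, let $g$ be the identity, and let $y$ be the sum or product of the outputs of two gadgets reading $U$. This combines the gadgets pointwise on any prescribed bounded interval of inputs.

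Below, functions come with finite descriptions, and "polynomial" refers to their size. A function $f$ is *available* if, in time polynomial in that size and in $p$, we can build a gadget whose outputs are within $2^{-p}$ of $f(w)$ for all $|w|\le2^p$. Even the identity requires an argument, since the tables of a tree game are unions of axis-parallel rectangles (Kearns et al. 2001).

**Lemma 6** *Every explicitly listed, continuous, piecewise quadratic function with rational data is available.*

**Proof:** Suppose a gadget $R$ computes the identity on $[0,1]$ with error $e\le\frac12$. We reduce the error to $3e/4$, using $R$ once and $O(1)$ new players. Put $\theta=e/6$, $e_1=e+2\theta$ and $e_2=e+3\theta$.

Rescale $Z$ to a relation $\tilde Z$ with levels $0,1,2$ and turning points $\theta$ and $1-\theta$. Let $R_1$ be the inverse of $R+\tilde Z$ over $[0,1]$. For $w\in[0,3]$, each output $v$ satisfies $|v+s-w|\le e$ for some $s\in\tilde Z(v)$. This includes the endpoint cases, where $v+s$ is 0 or 3.

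If $0<s<2$, then $v+s\in[1-\theta,2+\theta]$. Hence $|v-w|\le e$ for $w\le1-e_1$, and $|v-(w-2)|\le e$ for $w\ge2+e_1$. It follows that
$$R_2(w)=1+\big(H(1-e_1-w)+H(w-2-e_1)\big)\big(R_1(w)-1+H(w-\tfrac32)\big)$$
is within $e_1$ of $\varphi(w)=\min(w,1)+\max(w-2,0)$ on $[0,3]$. At a jump of the first factor, the output is a convex combination of two values that both obey this bound.

Let $R_3$ be the inverse of $R_2$ over $[0,3]$. On input $t\in[0,2]$, its output $w$ satisfies $|\varphi(w)-t|\le e_1$. So $w$ is within $e_1$ of $t$ when $t\le1-e_2$, and within $e_1$ of $t+1$ when $t\ge1+e_2$. Therefore
$$1+\big(H(1-e_2-t)+H(t-1-e_2)\big)\big(R_3(t)-1-H(t-1)\big)$$
is within $e_2=3e/2$ of $t$ on $[0,2]$. Rescaling to $[0,1]$ gives error $3e/4$.

Starting from the constant $\frac12$, we reach error $2^{-p}$ in $O(p)$ rounds. The inverse of this gadget over $[0,1]$ approximates the ramp $\min(1,\max(0,w))$. On a bounded interval, each function in the statement is a sum of quadratic polynomials in rescaled ramps. $\square$

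Call a function *tame* if its Lipschitz constant is $2^{\mathrm{poly}}$ and it can be evaluated at rational points to $p$ bits in polynomial time. A *program* is a list of instructions acting on a point $(a,b)$:

- A *shear* is $a\leftarrow a+f(b)$ or $b\leftarrow b+f(a)$, where $f$ is tame and bounded by $2^{\mathrm{poly}}$.
- A *warp* is $b\leftarrow G(b)$, where $G$ and $G'$ are tame and $G'\ge2^{-\mathrm{poly}}$.
- A *branch* is $b\leftarrow b+cz$ for some $z\in Z(\ell(a))$, where $c$ is rational and $\ell$ is rational and affine.

An *$\eta$-run* is a sequence of points that follows each instruction with error at most $\eta$. Numerical parameters are written in binary.

**Lemma 7** *Suppose the functions $f,G,G'$ of a program are available. Given $\eta>0$, $W$ and $b_0$, we can build in polynomial time a gadget with the following property. If $v$ is an output on an input $|w|\le W$, then $(w,v)$ ends an $\eta$-run that starts on the line $b=b_0$. The coordinates of this run are values of designated players.*

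**Proof:** Begin with the constant $b_0$, and add links one after another. The gadget built so far, with output $r$, reads the player $U$ of the next link. We regard the link as taking the point $(x_U,r)$ to $(w,x_V)$.

Each link also has a side gadget, with output $s$. To update $b$, let the side gadget read $U$, and put $y=r+s$ and $g(x)=x$. To update $a$, let it read $V$, and put $y=r$ and either $g(x)=\lambda(x+s)$ or $g(x)=\lambda sx$. Here $\lambda>0$ is a constant, and $s>0$ in the second case. By (6), we obtain shears and branches.

Consider a warp applied when $|b|\le B$. Let $\Lambda\geq1$ bound $G'$, $1/G'$ and the Lipschitz constant of $G'$. Let $\bar G$ agree with $G$ on $J=[-B-1,B+1]$ and continue with slope 1 outside. The function $\chi(a)=a-\bar G^{-1}(a)$ is bounded. It is available, as the difference of a ramp and the inverse of $G$ over $J$. For a small $\tau>0$, use four links:
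$$a\leftarrow\tau G'(b)\,a,\qquad a\leftarrow a+G(b),\qquad b\leftarrow b+\chi(a),\qquad a\leftarrow(a-b)/\tau.$$
With exact side gadgets, these take $(a,b)$ to a point $(a',b')$ satisfying
$$\bar G(b+\tau a')-G(b)=\tau G'(b)a,\qquad b'=G(b)+\tau G'(b)a-\tau a'.$$
The first equation shows that $|a|$ and $|a'|$ are within a factor $\Lambda^2$ of each other, whatever $\tau$ is. If $\tau|a'|\le1$, it also gives $|a'-a|\le\Lambda^2\tau a'^2$. So for bounded $a'$ and small $\tau$, the links approximate the warp.

We choose the parameters in the following order, which avoids any circularity.

1. Working forward, choose the intervals $J_V$. Each update of $b$ adds a bounded quantity, so these do not depend on $\tau$ or on the range of $a$.
2. Working backward from $W$, bound $|a|$ between instructions, allowing an error of 1 per instruction. These bounds do not depend on $\tau$. Choose $\tau$ so that each simulated warp errs by at most $\eta/2$.
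3. Working backward again, choose the intervals $J_U$ large enough for (6), for all inputs in the following link's interval.
4. Build the side gadgets on these intervals. Make them accurate enough to respect the preceding bounds and to add at most $\min(1,\eta/2)$ error per instruction.

All bounds are $2^{\mathrm{poly}}$ and all tolerances are $2^{-\mathrm{poly}}$. $\square$

**Lemma 8** *Every tame function is available. Hence Lemma 7 applies to all programs.*

**Proof:** Let $F:\{0,\dots,2^m-1\}\to\{0,1\}$ be given by a circuit. We first build a *weak gadget* for $F$. Up to a prescribed exponentially small error, it outputs $F(j)$ when $|w-j|\le0.35$, and a number in $[0,1]$ on the other inputs in its range.

View a coordinate within $0.4$ of a nonnegative integer as a stack of bits of known length, with the most significant bit on top. Any function of the top two bits extends to a bounded PL function with $O(1)$ pieces. So a shear can push onto one stack any bits determined by the top two bits of the other. It can also pop such bits.

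A push followed by a pop moves one bit between the stacks, or moves two bits in either order. We can thus rearrange bits freely and evaluate the circuit gate by gate, keeping all intermediate results. This gives a product $\Phi$ of shears that is a translation on each box $[j-0.4,j+0.4]\times[-0.4,0.4]$, and leaves $F(j)$ on top of $a$.

Apply $\Phi$, add $\delta$ times the top bit of $a$ to $b$, and apply $\Phi^{-1}$. For $|a-j|\le0.4$, this takes $(a,0)$ to $(a,\delta F(j))$. It moves *every* point by at most $L\delta$, where $L$ is the Lipschitz constant of $\Phi^{-1}$.

Finish with the warp $b\leftarrow b+\sigma(b/\delta)$. Here $\sigma$ is a nondecreasing, continuously differentiable, piecewise quadratic function, equal to 0 on $(-\infty,0]$ and to 1 on $[1,\infty)$. Choose $L\delta$ exponentially small, and then choose $\eta$ small relative to the Lipschitz constants of the program. Lemmas 6 and 7 give the weak gadget.

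Now let $f$ be tame. Rescale so that the inputs of interest lie in $[2,2^m-2]$, the values lie in $[-1,1]$, and $f$ varies by at most $2^{-p}/4$ on intervals of length 2. The odd multiples of $2^{-p}$ in $[-1,1]$ have the Gray code representation
$$s_1\big(\tfrac12+s_2\big(\tfrac14+\cdots+s_p2^{-p}\big)\big),\qquad s_i=\pm1,\tag{7}$$
in which consecutive numbers differ in one sign. At each multiple of $\frac13$, evaluate $f$ to within $2^{-p}/4$ and round to the nearest such number. Each sign of the result is computed by a circuit.

For each sign, use three weak gadgets, sampling respectively at the points $j$, $j+\frac13$ and $j+\frac23$. Their unreliable intervals have length $0.3$ and are disjoint. Combine them by the majority formula $1-(1-xy)(1-yz)(1-zx)$, with a separate copy for each occurrence, and rescale to $[-1,1]$. Two reliable, agreeing samples determine this output, whatever the copies of the third do in $[0,1]$.

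For any input, the reliable samples round to at most two consecutive numbers. So all signs but at most one are determined, and the remaining one lies in $[-1,1]$. Evaluating (7) by sums and products gives a value between those two numbers, up to the errors of the weak gadgets. This is within $O(2^{-p})$ of $f(w)$. $\square$

**Lemma 9** *Fix a move. Given a depth, a selecting circuit and $\gamma>0$, we can compute in polynomial time a program and an $\eta>0$ with the following property. If an $\eta$-run starts in the half-plane $b<2$, its first and last points are within $\gamma$ of a pair of points related by the parallel move.*

**Proof:** Each program below has at most one branch, and its other instructions are homeomorphisms with bi-Lipschitz constants $2^{\mathrm{poly}}$. So every $\eta$-run is within $2^{\mathrm{poly}}\eta$ of an exact run: keep the point and the choice of $z$ at the branch, and propagate exactly in both directions. It therefore suffices to treat exact runs starting in $b<3$.

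Rescale so that $Q=[0,M]^2$ and cells have side 1. Index unit squares by their lower left corners. By an *integer shear* we mean one whose function has a prescribed integer value on each $[k+\frac14,k+\frac34]$ in a finite range of $k$. It is linear in between and constant beyond.

*Alignment.* One integer shear adds $Mj$ to $a$ in row $j$. A second subtracts $\lfloor k/M\rfloor$ from $b$ in column $k$. Together they form a homeomorphism of the plane that translates the core of cell $(i,j)$ to the core of square $(i+Mj,0)$. After conjugating by it, we need only act on selected cores in row 0.

*The fold.* Conjugate by two more integer shears. For $0\le k<M^2$, the first adds $k$ to $b$ in column $k$ if that column is selected, and adds $k-3M$ otherwise. The second subtracts $k$ from $a$ in row $k$. Now the core of square $(0,k)$ comes either from a selected core or from the original half-plane $b\ge3M$. We may therefore fold *all* the squares $(0,k)$, $0\le k<M^2$.

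Let $\tilde\nu$ repeat the rescaled speed $\nu$ in these rows and vanish elsewhere. For small $\theta>0$, put
$$G(b)=\int_0^b\frac{dt}{\max(\tilde\nu(t),\theta)}.$$
By periodicity, $G$, $G^{-1}$ and their derivatives are tame. Warp by $G$, add the rescaled quantity $4z-\rho(a)$ by a branch and a shear, and warp by $G^{-1}$. This runs the flow of $\max(\tilde\nu,\theta)$ for the required time. By Gronwall's inequality, it differs from the fold by $O(\theta)$.

*PL homeomorphisms.* Triangulate the core so that the move is affine on each triangle. Bloch, Connelly and Henderson (1984) prove the following for a triangulated convex disk with $k$ interior vertices. The homeomorphisms that fix the boundary and are affine on each triangle form an open subset of $\mathbb R^{2k}$ homeomorphic to $\mathbb R^{2k}$.

This set is connected, so we can reach our move from the identity by finitely many rational changes of one coordinate of one vertex. The move is thus a fixed product of PL moves, each preserving $a$ or preserving $b$. Three linear shears, truncated far away, give a homeomorphism that rotates $Q$ by a quarter turn. Conjugating by it, we need only treat a move that preserves $a$.

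Such a move stretches vertical lengths by a constant factor $\lambda>0$ on each triangle. Discard triangles with $\lambda=1$, which include those with a vertical side on the boundary. Merge any two that share a vertical side, as they have the same factor. Each remaining piece has the form $p(a)\le b\le q(a)$, where $p,q$ are PL and agree at both ends of the piece.

On each vertical line, the move stretches the pieces one after another. Each stretch fixes everything below its piece and translates everything above. The pieces not yet treated keep the same form under these translations. Extend $p=q$ continuously beyond the piece, so that both vanish outside $[\frac18,\frac78]$.

Let $\kappa_\lambda(b)$ equal $b$ for $b\le0$ and $\lambda b$ otherwise, and define
$$K_{\lambda,f}(a,b)=\big(a,\ f(a)+\kappa_\lambda(b-f(a))\big).$$
The stretch is $K_{1/\lambda,\;p+\lambda(q-p)}\circ K_{\lambda,p}$, which is the identity wherever $p=q$. Repeat $p,q$ in the selected columns and set them to zero in the others. The resulting functions are tame. Each $K$ is then two shears and an application of $\kappa_\lambda$. Rounding the corner of $\kappa_\lambda$ on a sufficiently short interval makes it a warp, at an arbitrarily small cost in accuracy. $\square$

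We can now finish the reduction. Apply Theorem 5 to the drawing of a single edge used in part 4 of Lemma 1, with disks symmetric about the midline. Let $D_0,\dots,D_m$ be the derivation. Add to every $D_t$ the part of the line $b=\frac12$ outside $Q$. Then $D_0$ contains this whole line, while $D_m$ is at distance $\frac1{160}$ from the line $a=\frac12$.

We may assume $C\ge4$. Each parallel move then carries $D_{t-1}$ to $D_t$ with constant $C$. To see this, let $u_0\in D_{t-1}$ be nearest to $u$, and consider three cases.

- If $u$ is in a selected core and $u_0$ is outside that cell, their distance is at least a quarter of the cell's side. The images of $u$ stay in the cell, which meets $D_t$.
- Otherwise, if $u_0$ is in a selected cell, the bound for that cell applies.
- In the remaining case $u$ is fixed and $u_0\in D_t$.

Choose $\gamma$ so that $(3C)^m\gamma$ is smaller than $\frac1{160}$ and than the side of every cell in the script. Concatenate the programs of Lemma 9 for the parallel moves, and take the least of their tolerances $\eta$. Apply Lemma 7 with $b_0=\frac12$, and fix the input at $w=\frac12$. The result is a tree game of polynomial size.

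Any Nash equilibrium gives points $u_0,\dots,u_m$, one per stage, with $u_0$ on $b=\frac12$ and $u_m$ on $a=\frac12$. Let $d_t=\operatorname{dist}(u_t,D_t)$, so that $d_0=0$. As long as $d_{t-1}<1$, the point lies in $b<2$, and a parallel move gives
$$d_t\le C(d_{t-1}+\gamma)+\gamma .$$
At a check the point does not move. Either $d_t\le d_{t-1}$, or the point is within $d_{t-1}$ of a cell labeled by a defect.

If the second alternative never occurred, we would have $d_m\le(3C)^m\gamma<\frac1{160}$, which is impossible. At its first occurrence, the point is less than one cell side from a cell labeled by a defect. So we find a defect, and hence a solution, by testing the at most nine nearby cells at each check.

**Theorem 10** *Computing an exact Nash equilibrium of a two-action tree game of maximum degree three is PPAD-hard.*

## 6 ROUNDING ALGORITHM

Exact equilibria of general graphical games can be irrational, so membership in PPAD needs an argument. We use the observation of Kearns et al. (2001) that an incentive attains its extremes over a box at corners.

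In this section all $J_V=[0,1]$, and the degree is unrestricted. Call a profile *$\delta$-consistent* if $\Delta_V>\delta$ implies $x_V\ge1-\delta$, and $\Delta_V<-\delta$ implies $x_V\le\delta$.

**Lemma 11** *For every tree game there is an efficiently computable $\delta=2^{-\mathrm{poly}}$ such that any rational $\delta$-consistent profile can be converted in polynomial time to an exact rational Nash equilibrium.*

**Proof:** Assume there are at least two players, and let $\hat x$ be the given profile. For each $V$, impose the following conditions:

- $x_V=1$ and $\Delta_V\ge0$, if $\Delta_V(\hat x)>\delta$;
- $x_V=0$ and $\Delta_V\le0$, if $\Delta_V(\hat x)<-\delta$;
- $x_V\in[0,1]$ and $\Delta_V=0$, otherwise.

Every solution is an equilibrium, and $\hat x$ violates each condition by at most $\delta$.

Join the variable $x_U$ to the constraint on $\Delta_V$ whenever $U$ and $V$ are adjacent. This graph is two copies of the tree. Root each copy at a variable. Working from the leaves, we compute for each variable $x_W$ a nonempty interval $I_W$ near $\hat x_W$, every point of which extends to a solution of the constraints below it.

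Consider a constraint on $\Delta(\vec u,x_W)$ directly below $x_W$, where $\vec u$ ranges over the box of intervals already computed. Let $c^+$ and $c^-$ be corners maximizing and minimizing $\Delta(\cdot,\hat x_W)$. Require $\Delta(c^+,x_W)\ge0$ if the constraint is "$\ge$" or "$=$". Require $\Delta(c^-,x_W)\le0$ if it is "$\le$" or "$=$".

Let $I_W$ be the solution set of all these linear inequalities and the condition on $x_W$ itself. Each point of $I_W$ extends downward. For an inequality we use the corner, and for an equation we find a zero on a path of box edges from $c^-$ to $c^+$.

An endpoint of $I_W$ is 0, 1, or a ratio of two multilinear expressions in earlier endpoints. After clearing their common denominator, its bit length is at most the sum of the lengths of those endpoints, plus a polynomial in the size of one local matrix. Lengths therefore add over the tree, and all endpoints and coefficients have at most $s=\mathrm{poly}$ bits, independently of $\delta$.

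Distinct roots of these inequalities differ by at least $2^{-O(s)}$. So if $\hat x_W$ violates the inequalities by at most a sufficiently small $\tau=2^{-O(s)}$, then $I_W$ is nonempty and within $2^{O(s)}\tau$ of $\hat x_W$. Errors grow by a factor $2^{O(s)}$ per level. With $N$ players, $\delta=2^{-cNs}$ suffices for a large constant $c$.

Finally, choose an endpoint at each root and extend downward. At each constraint, all new values but at most one are endpoints, and that one solves a linear equation. This adds $O(s)$ bits per level. $\square$

Etessami and Yannakakis (2010) show that finding a point moved by at most $\delta$, with $\delta$ in binary, is in PPAD for polynomial-time computable self-maps of a cube with Lipschitz constant $2^{\mathrm{poly}}$. Apply this to the map
$$x_V\mapsto\min(1,\max(0,x_V+\Delta_V(x))).$$
Such a point is $\delta$-consistent, so Lemma 11 places the exact problem in PPAD. Every $\delta^2$-Nash equilibrium is also $\delta$-consistent, so the exact and approximate problems reduce to each other. With Theorem 10, this proves our main result.

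**Theorem 12** *For two-action graphical games on trees, computing an exact Nash equilibrium is PPAD-complete. So is computing an $\epsilon$-Nash equilibrium with $\epsilon$ given in binary. Both problems remain PPAD-complete at maximum degree three.*

## 7 EXTENSIONS

**Accuracy.** Attaching a long path of indifferent players, who affect nobody, to a leaf preserves the degree bound. Hence for each fixed $c>0$, finding a $2^{-N^c}$-Nash equilibrium of an $N$-player tree game of degree three is PPAD-hard. At inverse-polynomial accuracy, the algorithm of Kearns et al. (2001) solves the same games in polynomial time.

**Degree.** Combined with the algorithm of Elkind et al. (2006), Theorem 12 classifies the exact two-action problem on trees by maximum degree. It is polynomial at degree two and PPAD-complete from degree three on.

**Polymatrix Games.** Our products and warps use players whose incentives multiply the values of two neighbors. The proof therefore does not cover two-action polymatrix games on trees, and we leave that restricted case open.
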